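# SHORTEST PATHS WITH ARBITRARY REAL LENGTHS IN $O(n^2\log^{\beta} n)$ EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\beta>0$, we give a Las Vegas algorithm that computes single-source shortest paths, or finds a negative cycle, in $O(n^2\log^\beta n)$ expected time. (Here $n$ is the number of nodes of a directed network, arc lengths are arbitrary reals, and arithmetic has unit cost.) On dense networks this improves the published bounds for both real and integral lengths, and it is within a factor $\log^\beta n$ of the time needed to read the input. Instead of scaling the lengths, the algorithm repeatedly doubles the number of arcs on the paths it can handle.

**Key words.** shortest paths problem, negative cycles, dense networks, randomized algorithms

**AMS subject classifications.** 68Q25, 68W20, 68R10, 05C85

## 1. Introduction

We consider the single-source shortest paths problem in a directed network with $n$ nodes, $m$ arcs, and arc lengths of either sign. For nonnegative lengths, Dijkstra's algorithm takes $O(n^2)$ time, which is optimal on dense networks. We ask how much more time negative lengths require.

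We show that $O(n^2\log^\beta n)$ expected time suffices for every fixed $\beta>0$ (Theorem 9.1). Lengths may be arbitrary reals, with unit-cost arithmetic. For integral lengths that fit in a machine word, the same bound holds on a word RAM. A variant runs in $O(m(n^2/m)^\beta\log^{1+\beta}n)$ expected time when $m\ge n^{1.95}$ (Theorem 9.2).

The Bellman–Ford method [1] takes $O(nm)$ time. For integral lengths that are at least $-N$, where $N\ge2$, Goldberg's deterministic scaling algorithm [12] takes $O(\sqrt n\,m\log N)$ time. Bernstein, Nanongkai, and Wulff-Nilsen [2] obtained a randomized near-linear bound. It was improved in [3], and then by Li, Mowry, and Rao [20] to
$$O\big((m+n\log\log n)\log(nN)\log n\log\log n\big).$$
Somewhat slower deterministic algorithms appear in [8], [13], [19]. For real lengths, Fineman [9] was the first to beat Bellman–Ford. The results closest to ours are the $n^{2+o(1)}$ bounds of Li, Li, and Zhang [18] and of Khanna and Song [15], and the $m^{1+o(1)}$ bound of Hair, Li, Li, and Zhang [14].

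When $m=\Theta(n^2)$, we replace the factor $n^{o(1)}$ in the last three bounds by $\log^\beta n$. We also gain more than a factor $\log^{1-\beta}n\,\log(nN)$ over [20]. With a suitable $\beta$, Theorem 9.2 improves on [20] for all $N$ whenever $m\ge n^2/\log^{O(1)}n$. We claim no improvement for sparse networks.

The algorithm has two parts. The first (§§3–7) reduces the problem to Dijkstra computations and Bellman–Ford passes on induced subgraphs. From [2] we take the idea that, after a small constant is added to all lengths, shortest paths in a set of small diameter have few arcs. Prices are merged by alternating Dijkstra and Bellman–Ford steps, as in [2], [7]. Overlapping padded covers come from [13], [19]; see also [8]. Reducing the number of hops by a constant factor per iteration is the plan of [17], where it is done by adding shortcuts. Our random centers resemble those of [22], and our bands resemble the buckets of [21]. The new ingredient is a decomposition that propagates *exact* lengths along paths with $h$ arcs and is used to build its own successor for $2h$ arcs.

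The second part (§8) speeds up each of these computations by a nearly logarithmic factor after $O(n^2)$ preprocessing. Cairo, Farina, and Rizzi [4] obtain a logarithmic speedup for $(\min,+)$ matrix-vector products, but with superquadratic preprocessing, which we cannot afford. Larsen and Williams [16] treat the Boolean case. Our structure uses assignment duals, a sampling argument in the style of Clarkson [6], and the technique of Fredman [10] and Chan [5] for thin $(\min,+)$ products.

## 2. Preliminaries

The input is a directed graph on a node set $V$, without parallel arcs, together with a source and a length function $l$. In unit time we can add, subtract, or compare reals, multiply or divide a real by an $O(\log n)$-bit integer, or draw a random integer from a range of polynomial size. We assume that $n$ exceeds a constant depending on $\beta$. In §§3–7, $n$ need only be an upper bound on $|V|$.

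For a *price function* $p$, the *reduced cost* of an arc is $l_p(u,v)=l(u,v)+p(u)-p(v)$. We call $p$ *feasible* if $l_p\ge0$. Given feasible prices, one run of Dijkstra's algorithm solves the problem. We therefore look for feasible prices or a negative cycle.

Let $C$ be the largest absolute value of a length. After checking for negative loops, we set $l(v,v)=0$ and give every other missing arc the length $nC$. These *artificial* arcs lie on no simple negative cycle, so we may treat the graph as complete.

The algorithm maintains real *labels* $x(v)$ and uses three *operations* on a set $Y\subseteq V$, in the graph or in its reverse. Here $\epsilon\ge0$.

- RELAX$(Y,\epsilon)$ simultaneously replaces each $x(v)$, $v\in Y$, by the smaller of $x(v)$ and $\min_{u\in Y}(x(u)+l(u,v)+\epsilon)$.
- DIJKSTRA$(Y,\epsilon,p)$ requires $l_p+\epsilon\ge0$ inside $Y$. It replaces each $x(v)$, $v\in Y$, by the minimum of $x(u)+l(P)+\epsilon|P|$ over all $u\in Y$ and all $u$–$v$ walks $P$ in $Y$. Here $|P|\ge0$ is the number of arcs. We also apply this operation to explicitly given subgraphs.
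- LIST$(Y,p,\delta)$ returns, in sorted order, the arcs inside $Y$ with $l_p\le\delta$.

For each label that it lowers, an operation records the arc that gave the final value; in DIJKSTRA these arcs form a forest. Let $U$ be the set of all arcs recorded during the execution. The algorithm may *abort*, and we show that it does so only if $U$ contains a negative cycle.

To extract the cycle we use Fineman's theorem [9]: with real lengths, one can compute shortest paths or detect the presence of a negative cycle in $\tilde O(mn^{8/9})$ expected time.

**LEMMA 2.1.** *If $U$ contains a negative cycle, a simple one can be found in $\tilde O((|U|+n)n^{8/9})$ expected time.*

*Proof.* Order $U$ arbitrarily, and find by binary search the shortest prefix that contains a negative cycle. Let $(u,v)$ be its last arc. This arc forms a negative cycle with a shortest $v$–$u$ path in the rest of the prefix. □

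We also use Hoeffding's inequality: the frequency of an event in $M$ independent trials differs from its probability by more than $\delta$ with probability at most $2e^{-2M\delta^2}$.

## 3. Hierarchies and the doubling framework

Fix $\alpha=\min(\beta/40,1/100)$. Choose a rational constant $\gamma>0$, and then an integer constant $J\ge2$, such that
$$2(8\gamma)^\alpha\le\tfrac12,\qquad \kappa:=(1+1/J)(1-\gamma)^\alpha+48/J<1. \tag{1}$$
In particular, $8\gamma\le1/16$. The method has an integer parameter $\lambda$ with $1\le\lambda<|V|$. Put
$$I=J+2,\qquad \Lambda=1+\big\lceil\log_2\lceil 3(n/\lambda)\ln n\rceil\big\rceil,\qquad T=32\Lambda I^2,\qquad R=2^{J+5}\Lambda I .$$
Thus $T$ and $R$ are $O(\Lambda)$.

An *$h$-hierarchy* is a rooted tree of subgraphs, called *cells*. We use the same letter for a cell and its node set. A cell is *complete* if it contains all arcs between its nodes. The root is $V$, and all internal cells are complete. A leaf has at most $\lambda$ arcs entering each node and stores prices that are feasible for its arcs.

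An internal cell $X$ stores *hub functions* $f,g:X\to\mathbf R$, a complete *outer child* $K_0\subseteq X$, and a *core* $K\subseteq X$. They satisfy the following conditions.

- **(H1)** $f+g\ge0$, and for all $u,v\in X$ there is a $u$–$v$ walk in $U$ of length at most $g(u)+f(v)$.
- **(H2)** If $u,v\in X\setminus K_0$, then every $u$–$v$ walk in $X$ with at most $h$ arcs and length less than $g(u)+f(v)$ lies in $K$.

If $K\neq\emptyset$, the cell also stores a number $\epsilon>0$, prices $p$ on $K$, and three *inner children* $K_1,K_2,K_3\subseteq K$. Write $c=l_p+\epsilon$ and $\Delta=Ih\epsilon$. We require:

- **(H3)** For all $u,v\in K$, we have $c(u,v)\ge0$ and $g(u)+f(v)+p(u)-p(v)\le R\Delta$.
- **(H4)** Every walk in $K$ of $c$-length at most $\Delta$ consists of subwalks $P_1,P_2,P_3$, in this order and joined by single arcs, with $P_i$ lying in the cell $K_i$. Some $P_i$ may be absent.

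Children may overlap. Exchanging $f$ with $g$ and $K_1$ with $K_3$, and negating all prices, gives an $h$-hierarchy for the reverse graph.

For $Y\subseteq X$, the step HUB$(X,Y)$ computes $\omega=\min_{u\in Y}(x(u)+g(u))$ and sets $x(v)\leftarrow\min(x(v),\omega+f(v))$ for all $v\in Y$.

The method starts with $h=1$, for which no hierarchy is needed. Each iteration builds a $2h$-hierarchy and doubles $h$. When $h\ge n$, the method sets $x=0$, calls SWEEP$(V,V)$ (§4), and then calls RELAX$(V,0)$. It aborts if this last operation changes a label. Otherwise $x$ is a feasible price function.

## 4. Sweep subroutine

The subroutine SWEEP$(X,Y)$, where $X$ is a cell and $Y\subseteq X$, propagates labels along walks with at most $h$ arcs. It is given in Fig. 1.

```
procedure SWEEP(X, Y);
    if Y is empty then return;
    if X is a leaf then
        run DIJKSTRA with ε = 0 on the arcs of X inside Y,
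        using the stored prices, and return;
1.  SWEEP(K0, Y ∩ K0);  RELAX(Y, 0);
2.  HUB(X, Y);
3.  if Y ∩ K is not empty then
        DIJKSTRA(Y ∩ K, ε, p);
        form the bands Y0, Y1, ...;
        for each band Yb, in increasing order of b, do
            for i = 1, 2, 3 do
                SWEEP(Ki, Yb ∩ Ki);  RELAX(Y, 0);
4.  RELAX(Y, 0);  SWEEP(K0, Y ∩ K0);
end.
```

FIG. 1. *The sweep subroutine.*

To form the bands, let $z$ be the value of $x-p$ on $Y\cap K$ just after the DIJKSTRA operation, and let $\eta=h\epsilon$. Choose $o\in\{0,\dots,J-1\}$ uniformly at random. For $b\ge0$ put
$$\theta_b=\min z+(bJ-o)\eta,\qquad Y_b=\{v\in Y\cap K:\ \theta_b-\eta\le z(v)<\theta_{b+1}\}.$$
A node lies in at most two bands, and it lies in two with probability at most $1/J$.

Only the first $O(R)$ bands can be nonempty. Indeed, since $f+g\ge0$, after step 2 we have $\omega-g\le x\le\omega+f$ on $Y$. By (H3), the values of $x-p$ on $Y\cap K$ then differ by at most $R\Delta$. The DIJKSTRA operation raises none of these values and preserves their minimum.

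**LEMMA 4.1.** *Let $x_0$ and $x$ be the labels before and after* SWEEP$(X,Y)$.

1. *If $P$ is a $u$–$v$ walk in the cell $X$ with at most $h$ arcs and all nodes in $Y$, then $x(v)\le x_0(u)+l(P)$.*
2. *For each $v\in Y$ there are $u\in Y$ and a $u$–$v$ walk $P$ in $U$ with $x(v)\ge x_0(u)+l(P)$.*

*Proof.* Every operation preserves the second claim, and by (H1) so does HUB.

We prove the first claim by induction on the height of $X$. It is clear for a leaf. If $P$ lies in $K_0$, step 1 handles it. Otherwise let $u'$ and $v'$ be the first and last nodes of $P$ outside $K_0$, and let $Q$ be the part of $P$ between them. Step 1 handles the part up to $u'$, and step 4 handles the part after $v'$. It remains to show that steps 2 and 3 handle $Q$.

If $l(Q)\ge g(u')+f(v')$, step 2 does so. Otherwise $Q$ lies in $K$ by (H2). Consider the labels just after the DIJKSTRA operation. We are done if $x(v')\le x(u')+l(Q)$. If not, then
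$$\sum_{(a,a')\in Q}\big(c(a,a')+z(a)-z(a')\big)=x(u')+l(Q)+\epsilon|Q|-x(v')<\eta .$$
All terms of the sum are nonnegative. Hence every subwalk $Q'$ of $Q$, from $a$ to $a'$, satisfies
$$0\le c(Q')<z(a')-z(a)+\eta. \tag{2}$$

Give each position on $Q$ the index $b$ such that the maximum of $z$ up to that position lies in $[\theta_b,\theta_{b+1})$. The indices are nondecreasing along $Q$. By (2), a node with index $b$ belongs to $Y_b$. Again by (2), the subwalk with index $b$ has $c$-length less than $(J+2)\eta=\Delta$.

By (H4), $Q$ therefore splits into walks lying in the cells $K_i$ and bands $Y_b$, joined by single arcs, in the order in which step 3 treats them. The recursive calls handle these walks, and the RELAX operations handle the joining arcs. □

For $h=1$ we define SWEEP$(V,Y)$ to be RELAX$(Y,0)$, and the lemma still holds.

The lemma also justifies the final test of §3. Suppose that $U$ has no negative cycle and $h\ge n$. After the last sweep, $x(v)$ is the least length of a walk in $U$ ending at $v$. The final RELAX then changes nothing, because an arc that lowered a label would belong to $U$.

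## 5. Prices subroutine

The subroutine PRICES$(X,Y)$ has three further parameters, which are fixed during the recursion: a function $q$, a number $\epsilon'>0$, and an integer $t$. Unless it aborts, it returns prices $\pi$ on $Y$ with $l_\pi+\epsilon'\ge0$ on the arcs of $X$ inside $Y$.

A leaf returns its stored prices. An internal cell proceeds as follows.

1. For each child $K_i$, compute $\pi_i\leftarrow$ PRICES$(K_i,Y\cap K_i)$. Then set $x\leftarrow q$.
2. Perform $(t+2)(3R+5)$ rounds. In a round, apply DIJKSTRA$(Y\cap K_i,\epsilon',\pi_i)$ to the arcs of each child, then RELAX$(Y,\epsilon')$, and then HUB$(X,Y)$.
3. Apply RELAX$(Y,\epsilon')$ once more. Abort if a label changes or if $x(v)<q(v)-th\epsilon'$ for some $v$. Otherwise return $x$.

Thus prices returned by an internal cell satisfy $q-th\epsilon'\le\pi\le q$. For $h=1$, PRICES$(V,Y)$ sets $x\leftarrow q$, applies RELAX$(Y,\epsilon')$ $t$ times, and performs step 3.

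**LEMMA 5.1.** *Suppose that $U$ has no negative cycle, and that $l_q(P)\ge-th\epsilon'$ for every walk $P$ in $U$ with both ends in $Y$. Then* PRICES$(X,Y)$ *does not abort.*

*Proof.* By induction, the recursive calls do not abort. Form an auxiliary graph from the arcs of $U$ inside $Y$, with lengths $l+\epsilon'$; call these arcs ordinary. Add a node $*$, arcs $(u,*)$ of length $g(u)$, and arcs $(*,v)$ of length $f(v)$. By (H1), this graph has no negative cycle.

Let $x^*(v)$ be the minimum over $u\in Y$ of $q(u)$ plus the auxiliary distance from $u$ to $v$. Labels never fall below $x^*$. Let $P$ be a simple path attaining $x^*(v)$, and let $e$ be its number of ordinary arcs. By (H1) and the hypothesis,
$$q(v)\ge x^*(v)\ge q(v)-th\epsilon'+e\epsilon'.$$
Hence $e\le th$ and $x^*\ge q-th\epsilon'$. It suffices to show that step 2 reaches $x^*$.

Delete $*$ from $P$ and cut the rest into at most $t+2$ stretches, each with at most $h$ arcs. A stretch either lies in $K_0$, or consists of a possibly absent prefix in $K_0$, a middle part $Q$ with ends $u',v'\notin K_0$, and a possibly absent suffix in $K_0$.

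Suppose that $Q$ has an arc. Since $P$ is shortest, $l(Q)+\epsilon'|Q|\le g(u')+f(v')$. So $Q$ lies in $K$ by (H2), and $c(Q)<(R+1)\Delta$ by (H3). Repeatedly remove from $Q$ a maximal prefix of $c$-length at most $\Delta$, together with the next arc. This produces at most $R+1$ parts, and by (H4) each part consists of at most three walks in children.

A stretch therefore consists of at most $3R+5$ pieces, each a single node or a walk in a child. Each round propagates the label along one more piece and across the arc or passage through $*$ that follows it. Thus step 2 ends with $x=x^*$.

For $h=1$, omit the node $*$; then $e\le t$, and $t$ RELAX operations suffice. □

## 6. Building the next hierarchy

Given an $h$-hierarchy, we obtain a $2h$-hierarchy by calling BUILD$(V)$. All calls to SWEEP and PRICES below use the old hierarchy. Prices for new leaves come from a *leaf solver*, specified later, which aborts only if it has recorded a negative cycle in $U$.

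Let $k=|X|$. If $k\le\lambda$, then BUILD$(X)$ makes $X$ a complete leaf. Otherwise it repeats the following *trial*, with fresh uniform random choices, until a trial is accepted.

**Step 1 (hub).** Choose $s\in X$. Record the arcs $(s,v)$ and $(v,s)$ for $v\in X$. Starting from $x(v)=l(s,v)$, apply SWEEP$(V,X)$ repeatedly. For $0\le i\le J$, let $f_i$ be the labels after $T+2i$ sweeps. Define $g_i$ in the same way in the reverse graph, and put $\rho_i=f_i+g_i$. Abort if $\rho_J$ has a negative value.

**Step 2 (core).** Let $D_0$ be the $\lceil(1-8\gamma)k\rceil$-th smallest value of $\rho_0$. Choose $i\in\{1,\dots,J\}$ and set
$$D=2^iD_0,\quad f=f_i,\quad g=g_i,\quad K_0=\{v:\rho_{i-1}(v)>D/2\},\quad K=\{v:\rho_i(v)<D\}.$$
If $K=\emptyset$, accept. Otherwise $D_0>0$.

**Step 3 (prices).** Put $\epsilon=D_0/(Th)$. Compute $p\leftarrow$ PRICES$(V,K)$ with $q=f$, $\epsilon'=\epsilon/2$, and $t=2^{i+1}T$. Since $th\epsilon'=D$, we obtain
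$$f-D\le p\le f,\qquad c=l_p+\epsilon\ge\epsilon/2\quad\text{inside }K. \tag{3}$$
Put $\Delta=2Ih\epsilon$, $\delta=I\Delta$, and $r=\Lambda\delta=D_0/16$. Let $B(S,\xi)$ be the set of nodes reachable from $S$ by walks in $K$ of $c$-length at most $\xi$.

**Step 4 (first cut).** Draw a multiset $Z$ of $\Theta(\Lambda)$ independent nodes of $X$, large enough that $4e^{-2\gamma^2|Z|}\le\gamma2^{-\Lambda}/10$. For $v\in K$, let $\psi(v)$ be the least $\xi$ such that $B(v,\xi)$ contains at least a fraction $1-2\gamma$ of $Z$, or $\infty$ if there is none. Choose $a_1\in\{1,\dots,J\}$, let $\tau_1=r+a_1\Delta$, and set
$$K_1=\{v\in K:\psi(v)\le\tau_1+\Delta\},\qquad W=\{v\in K:\psi(v)>\tau_1\}.$$
Reject if $|K_1|>(1-\gamma)k$.

**Step 5 (second cut).** Draw $\lceil3(k/\lambda)\ln n\rceil$ independent nodes of $X$, and let $S_0$ be the set of those in $W$. For $e=0,1,\dots,\Lambda-1$, stop if $|B(S_e,(e+1)\delta)|\le(1-\gamma)k$. Otherwise split $S_e$ as evenly as possible, and let $S_{e+1}$ be the half with the larger ball of radius $(e+1)\delta$. Reject if the search never stops.

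If the search stops at $e$, choose $a_2\in\{1,\dots,J\}$, let $\tau_2=e\delta+a_2\Delta$, and set
$$K_2=W\setminus B(S_e,\tau_2),\qquad K_3=W\cap B(S_e,\tau_2+\Delta).$$

**Step 6 (sparse leaf).** If $e=0$, the child $K_2$ will be a *sparse leaf*. Its arcs are those with $c\le\Delta$, loops included, and they are found by LIST. In this case reject if $\lambda$ or more of them enter some node. If the trial has not been rejected, accept it.

After acceptance, BUILD passes the sparse leaf, if any, to the leaf solver, and it calls itself on the other children.

Steps 4 and 5 take $O(\Lambda)$ DIJKSTRA operations. Only distances up to $2r$ matter there, and those from a set $S$ are obtained by starting with $x=p$ on $S$ and $x=p+D_0$ elsewhere. Distances to the nodes of $Z$ are computed likewise in the reverse graph.

**LEMMA 6.1.** *A trial aborts only if $U$ contains a negative cycle. An accepted trial satisfies* (H1)–(H4) *with $2h$ in place of $h$. Moreover, $|K_0|\le8\gamma k$, and every inner child other than a sparse leaf has at most $(1-\gamma)k$ nodes.*

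*Proof.* By Lemma 4.1(2), $U$ contains an $s$–$v$ walk of length at most $f_i(v)$ and a $v$–$s$ walk of length at most $g_i(v)$. This justifies the abort in step 1. Since $\rho_i\ge\rho_J$, it also gives (H1).

If $U$ has no negative cycle, every walk $P$ in $U$ from $u\in K$ to $v\in K$ satisfies $f(u)+l(P)+g(v)\ge0$. Hence $l_f(P)\ge-\rho_i(v)>-D$, and step 3 does not abort by Lemma 5.1.

For (H2), let $u,v\notin K_0$, and let $P$ be a $u$–$v$ walk in $X$ with at most $2h$ arcs and $l(P)<g(u)+f(v)$. Two sweeps separate $f_{i-1}$ from $f_i$, and likewise for $g$. So every node $w$ of $P$ satisfies
$$\rho_i(w)\le f_{i-1}(u)+l(P)+g_{i-1}(v)<\rho_{i-1}(u)+\rho_{i-1}(v)\le D .$$

For (H3), inequality (3) gives $g(u)+f(v)+p(u)-p(v)\le\rho_i(u)+D\le2^{J+1}D_0=R\Delta$.

For (H4), note that $\psi(u)\le c(u,v)+\psi(v)$. Given a walk of $c$-length at most $\Delta$, let $P_1$ be its prefix through the last node with $\psi\le\tau_1$. Then $P_1$ lies in $K_1$, and the rest lies in $W$. Let $P_3$ begin at the first node of the rest that belongs to $B(S_e,\tau_2)$. Then $P_3$ lies in $K_3$, and the intermediate part $P_2$ has all its nodes in $K_2$. Its arcs have $c\le\Delta$, so they belong to the cell $K_2$ even if that cell is a sparse leaf.

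The bound on $|K_0|$ follows from the choice of $D_0$. The bound on $|K_1|$ is tested. The bound on $|K_3|$ holds because $\tau_2+\Delta\le(e+1)\delta$. If $e\ge1$, then $K_2$ avoids $B(S_e,e\delta)$, which has more than $(1-\gamma)k/2\ge\gamma k$ nodes. □

The next lemma is the reason that the method makes progress. It holds whether or not there are negative cycles.

**LEMMA 6.2.** *A trial is rejected with probability at most $1/2$. The expected number of arcs that it lists is $O(\lambda k)$.*

*Proof.* Define the round-trip distance of $u,v\in X$ as the least total length of a $u$–$v$ walk and a $v$–$u$ walk in $X$, each with at most $Th$ arcs. Among subsets with at least $(1-8\gamma)k$ nodes, let $X^*$ have the smallest round-trip diameter $D^*$. With probability at least $15/16$ we have $s\in X^*$. Then $\rho_0\le D^*$ on $X^*$ by Lemma 4.1(1), so $D_0\le D^*$. Suppose that this happens and that the trial reaches step 4.

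Let $F=\{v\in K:|B(v,2r)|\ge(1-3\gamma)k\}$. We claim that $|F|<(1-2\gamma)k$, and we may assume $F\ne\emptyset$. Each ball $B(u,2r)$ with $u\in F$ misses at most $3\gamma k$ nodes of $F$. Hence some $v\in F$ lies in at least $|F|-3\gamma k$ of these balls. At least $|F|-6\gamma k$ nodes are then within distance $2r$ of $v$ in both directions.

Any two of these nodes are joined in both directions by walks of $c$-length at most $4r=D_0/4$. By (3), these walks have at most $Th$ arcs. The length of a closed walk is at most its $c$-length, so these nodes have round-trip diameter at most $D_0/2<D^*$. Thus $|F|-6\gamma k<(1-8\gamma)k$, which proves the claim.

Call $v$ *misjudged* if, for $\xi=r$ or $\xi=2r$, the fraction of $Z$ in $B(v,\xi)$ differs from $|B(v,\xi)|/k$ by more than $\gamma$. By Hoeffding's inequality, this has probability at most $\gamma2^{-\Lambda}/10$. Every node of $K_1$ is misjudged or belongs to $F$, because $\tau_1+\Delta\le2r$. By Markov's inequality, step 4 rejects with probability at most $1/10$.

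Step 5 draws at most $2^{\Lambda-1}$ nodes, independently of $Z$. With probability at least $9/10$, none of them is misjudged. In that case $|B(v,r)|\le(1-\gamma)k$ for all $v\in S_0$, since $\psi(v)>r$. The set $S_{\Lambda-1}$ would have at most one node and $\Lambda\delta=r$, so the search stops.

Finally, suppose that $v\in W$ is entered from $W$ by at least $\lambda$ arcs with $c\le\Delta$. Except with probability $n^{-3}$, the tail of one of them is in $S_0$, and then $v\notin K_2$ if $e=0$. So step 6 rejects with probability at most $n^{-2}$, whatever the choice of $s$. It lists at most $\lambda k$ arcs unless it rejects, and at most $k^2$ arcs in any case. The four failure probabilities sum to less than $1/2$. □

**LEMMA 6.3.** *A given node belongs to two or more children of the cell created by* BUILD$(X)$ *with probability at most $6/J$.*

*Proof.* Such a node $v$ lies in $K_0\cap K$, in $K_1\cap W$, or in $K_2\cap K_3$. The first event occurs for at most one value of $i$, since $\rho_i(v)$ is nonincreasing in $i$ and $2^iD_0$ is nondecreasing. Given the earlier choices, the second occurs for at most one value of $a_1$, and the third for at most one value of $a_2$. So the probability in one trial is at most $3/J$. The expected number of trials is at most two. □

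## 7. Counting the operations

Define the *rank* of an operation as the least of $|V|$, the size of the set on which BUILD is working, and the size of the internal cell that issues the operation, omitting those that do not apply. An operation on a leaf is regarded as issued by its parent. An operation on $Y$ has rank greater than $\lambda$ and at least $|Y|$.

Fix a node $v$ and a number $t\ge\lambda$. Give a cell $X$ the weight $w(X)=0$ if it is a leaf, if $|X|\le t$, or if $v\notin X$. Otherwise let
$$w(X)=1+2w(K_0)+(1+1/J)\big(w(K_1)+w(K_2)+w(K_3)\big).$$
Missing children, including those not reached because of an abort, have weight zero.

Consider the internal cells of size greater than $t$ that contain $v$. The weight of the root bounds their number. By the choice of the bands, it also bounds the expected number of calls to them, with $v\in Y$, during one sweep.

**LEMMA 7.1.** *Conditioned on everything preceding the call* BUILD$(X)$*, the expected value of $w(X)$ is at most $(|X|/t)^\alpha/(1-\kappa)$.*

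*Proof.* We use induction on $k=|X|$, and we may assume $k>t$. Consider the sum of $(|K_i|/k)^\alpha$ over the nonleaf children containing $v$, each term multiplied by its coefficient in the definition of $w$.

If $v$ is in at most one child, the sum is at most $(1+1/J)(1-\gamma)^\alpha$, by Lemma 6.1 and (1). It is always at most $8$. By Lemma 6.3, its expectation is at most $\kappa$. Therefore
$$\mathbf E\,w(X)\le1+\frac{\kappa}{1-\kappa}(k/t)^\alpha\le\frac{(k/t)^\alpha}{1-\kappa}.\qquad\square$$

**LEMMA 7.2.** *For $\lambda\le t\le n$, each node takes part in an expected $O(\Lambda^2(n/t)^{2\alpha}\log n)$ operations of rank greater than $t$, not counting the work of the leaf solver.*

*Proof.* Consider one iteration, and condition on the old hierarchy. Let $w_0$ be the weight of its root. A trial performs $O(\Lambda)$ sweeps, in which each recursive call issues $O(\Lambda)$ operations. It calls PRICES once, and there each cell issues $O(\Lambda^2)$ operations. It also performs $O(\Lambda)$ operations of its own.

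So the trials on a set $X\ni v$ with $|X|>t$ involve $v$ in an expected $O(\Lambda^2(1+w_0))$ operations of rank greater than $t$. By Lemma 7.1, the expected number of such sets is $O((n/t)^\alpha)$. Applied to the previous iteration, the same lemma gives $\mathbf E\,w_0=O((n/t)^\alpha)$. There are $O(\log n)$ iterations, and the final sweep is bounded in the same way. □

The remaining work (hub steps, sampling, sorting, and selection) is $O(\log n)$ per node and operation.

The operations can be implemented directly, with the artificial arcs left implicit. In RELAX and DIJKSTRA, replace these arcs by one extra node, entered by arcs of length $0$ and left by arcs of length $nC+\epsilon$. In DIJKSTRA give this node the price $\min_Yp$. In LIST, find the artificial arcs by sorting $Y$ by price. With Fibonacci heaps [11], an operation then takes $O(|Y|\log n)$ time, plus the time to retrieve the input arcs inside $Y$ and to sort any output. This yields our leaf solver.

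**LEMMA 7.3.** *Suppose a network has $n'\le n$ nodes and at most $d$ arcs entering each node, where $1\le d\le n$. In $O(n'\sqrt{dn}\log^4n)$ expected time, the method either finds feasible prices or aborts with a negative cycle among the recorded arcs. It records an expected $O(n'n^{2\alpha}\log^3n)$ arcs.*

*Proof.* Assume $n'>1$ and take $\lambda=1$, so that $\Lambda=O(\log n)$. Loops have $c=\epsilon\le\Delta$, so accepted sparse leaves are empty. All leaves thus have at most one node and need no solver.

Retrieve the arcs inside $Y$ by scanning the lists of entering arcs or by binary search in these lists, whichever is cheaper. An operation of rank in $(t,2t]$ then costs $O(\min(d,t)\log n)=O(\sqrt{dt}\log n)$ per node. The listed arcs add only $O(\log n)$ per node in expectation, by Lemma 6.2. By Lemma 7.2, the expected cost per node is
$$\sum_{t=1,2,4,\dots\le n}O\big(\sqrt{dt}\,(n/t)^{2\alpha}\log^4n\big)=O\big(\sqrt{dn}\log^4n\big).$$
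Lemma 7.2 with $t=1$ bounds the number of recorded arcs. □

## 8. Faster implementation of the operations

We now preprocess the complete length matrix so that an operation can skip most arcs. Put
$$\nu=\lceil\log_2n\rceil,\qquad H=\nu^4,\qquad d=\nu^3,\qquad j=\Big\lfloor\frac{\nu}{20\log_2\nu}\Big\rfloor,\qquad \mu=\frac{8\ln\nu}{j}.$$
Thus $\mu=\Theta((\log\log n)^2/\log n)$. After adding fewer than $H$ dummy nodes, partition $V$ into *strips* of $H$ nodes. The arcs leaving each strip are treated separately.

To break ties we use a positive infinitesimal $\iota$; numbers involving it are pairs, compared lexicographically. Number the nodes, and let $l'(a,b)=l(a,b)+\iota ab$.

Let $A$ be a strip, and let $r$ be a function on $A$, whose values we call *offsets*. The *winner* of a tuple $Q\in A^d$ at a node $b$ is the first member $a$ of $Q$ that minimizes $r(a)+l'(a,b)$. The offsets are *balanced* for a set $B$ if every $a\in A$ wins with probability at least $1/(2H)$ when $b\in B$ and $Q\in A^d$ are uniform and independent.

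**LEMMA 8.1.** *If $|B|\ge H^4$, then in $H^{O(1)}$ time we can compute offsets that are balanced for $B$ with probability at least $1/2$.*

*Proof.* Draw $M=H^5$ independent pairs $(b,Q)$. Let $q_a$ be the number of tuples that begin with $a$. Assign each pair to a member $a$ of its tuple, at cost $l'(a,b)$, so that each $a$ receives $q_a$ pairs. This assignment problem is feasible, and the Hungarian method solves it with $H^{O(1)}$ additions and comparisons. The optimal dual solution gives offsets $r$ under which every pair is assigned to a minimizer of $r(a)+l'(a,b)$ in its tuple.

The event that $a$ belongs to $Q$ and is a minimizer depends on $r$ only through the position of each difference $r(a')-r(a'')$ among the numbers $l'(a'',b)-l'(a',b)$. So there are at most $H(2n+1)^{H^2}$ such events. For each of them, the sample frequency is within $1/(10H)$ of the probability, except with probability $2e^{-H^3/50}$. The same holds for each $q_a/M$. By a union bound, with probability at least $1/2$ the offsets make every $a$ a minimizer with probability at least $0.8/H$.

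By the definition of $l'$, two distinct members of $A$ tie at no more than one node $b$. Ties therefore have probability at most $H^2/|B|\le H^{-2}$. □

For each strip $A$ we build a tree of subsets of $V$, with root $V$. A set $B$ of depth less than $j$ with $|B|\ge H^4$ is split as follows. We compute offsets by Lemma 8.1, draw one fresh tuple $Q\in A^d$, and partition $B$ according to the winner of $Q$.

The sets of depth $j$ are the *classes* of the strip. A class $B$ inherits from its ancestors the offsets $r_1,\dots,r_j$ and the winners $w_1,\dots,w_j$, which we call its *witnesses*. We now drop the infinitesimal parts of the offsets. An arc $(a,b)$ with $a\in A$ and $b\in B$ is *regular* if
$$r_i(a)+l(a,b)\ge r_i(w_i)+l(w_i,b)\qquad(1\le i\le j). \tag{4}$$
All other arcs leaving $A$, including those whose heads are in no class, are *exceptional*.

**LEMMA 8.2.** *The expected number of exceptional arcs is $O(n^2/\nu^2)$. The classes and the exceptional arcs can be found in $O(n^2)$ time.*

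*Proof.* The choice of $j$ gives
$$d^j(2Hj^2+1)^j\le\nu^{10j}=O(\sqrt n). \tag{5}$$
Hence each tree has $O(\sqrt n)$ sets, and $O(\sqrt nH^4)$ nodes lie in no class of a given strip.

For fixed offsets and fixed $b$, a uniform $a\in A$ strictly beats all $d$ members of a uniform tuple with probability at most $1/(d+1)$, by symmetry. Summing over the $j$ levels, the expected number of arcs violating (4) is at most $jn^2/d\le n^2/\nu^2$.

Building one tree takes $O(njd)+\sqrt nH^{O(1)}=O(nH)$ time. It remains to test (4) in constant time per arc. For $b\in B$ let $y_i=r_i(w_i)+l(w_i,b)$. It suffices to compare $l(a,b)$ with $\max_i(y_i-r_i(a))$.

The maximizing indices for all $a\in A$ are determined by the signs of the at most $Hj^2$ numbers $(y_i-y_{i'})-(r_i(a)-r_{i'}(a))$. An arrangement of $M$ hyperplanes in $\mathbf R^j$ has at most $(2M+1)^j$ faces. By (5), only $O(\sqrt n)$ sign patterns occur over all classes of the strip.

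For each class and each pair $i,i'$, sort the differences $r_i(a)-r_{i'}(a)$. Encode the pattern of $b$ by $j^2$ binary searches, and group equal codes by sorting. This takes $O(j^2\log n)=O(H)$ time per node $b$. Compute the maximizing indices once per pattern. Each arc can then be tested in constant time, and the total is $O(nH)$ per strip. □

Let $x$ be labels on $Y$. A node $a\in A\cap Y$ is *dominated* in a class $B$ if, for some $i$,
$$w_i\in Y\quad\text{and}\quad x(w_i)-r_i(w_i)\le x(a)-r_i(a). \tag{6}$$
In this case (4) gives $x(w_i)+l(w_i,b)\le x(a)+l(a,b)$ for every regular arc $(a,b)$ with $b\in B$. Call an arc $(a,b)$ inside $Y$ a *candidate* if $b$ lies in a class of the strip of $a$ in which $a$ is not dominated.

**LEMMA 8.3.** *If $Y$ and $x$ are independent of the preprocessing, the expected number of candidates is at most $\mu n|Y|+n^2/\nu^2$.*

*Proof.* Fix a strip, and put $x=\infty$ outside $Y$. Choose $b\in V$ uniformly and follow its path down the tree. Given the history, $b$ is uniform in the current set.

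If this set is split, its offsets $r$ are balanced with probability at least $1/2$. Order the strip by the real offsets' values of $x-r$. With probability at least $\mu/4$ overall, the winner at $b$ is among the first $\lceil\mu H\rceil$ nodes in this order. If this happens at any level, then at most $\mu H$ nodes of $A\cap Y$ are undominated in the class of $b$, since they all precede that winner.

The expected number of nodes $b$ whose class has more than $\mu H$ undominated nodes is therefore at most $n(1-\mu/4)^j\le n/\nu^2$. The strip contributes at most $\mu H|Y|+Hn/\nu^2$ candidates in expectation, and there are $n/H$ strips. □

**LEMMA 8.4.** *Suppose that the arguments and initial labels of an operation on $Y$ are independent of the preprocessing. Then the operation can be performed exactly in $O(\mu n|Y|)$ expected time, plus $O(\nu^4)$ per output arc in the case of* LIST.

*Proof.* If $|Y|<n/\nu$, use the direct $O(|Y|^2)$ implementation. Otherwise $n^2/\nu^2=O(\mu n|Y|)$, so we can afford to examine all exceptional arcs and all candidates. We can also afford $O(j)$ time per strip and node of $Y$, which suffices to group $Y$ by classes and to examine the arcs from the witnesses to their classes. By (5), we can further afford $O(\log n)$ time for each pair $(a,B)$, where $a\in Y$ and $B$ is a class of the strip of $a$.

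For RELAX, it suffices to examine the exceptional arcs, the witness arcs inside $Y$, and the candidates.

For LIST, take $x=p$ and examine the same arcs. In addition, if a witness arc from $A$ to $b$ belongs to the output, examine all arcs from $A\cap Y$ to $b$. No output arc is missed. Suppose that $e$ output arcs go from $A$ to $b$. One of their tails occurs in a tuple on the path of $b$ with probability at most $jde/H$. The expected extra work is therefore $O(jd)=O(\nu^4)$ per output arc.

For DIJKSTRA, replace $\epsilon$ by $\epsilon+\iota$. This makes all reduced costs positive and does not affect the real parts of the result. Keep the unsettled nodes in a Fibonacci heap with keys $x-p$.

When a node $a$ is settled, relax its exceptional arcs, and its arcs to the classes of which it is a witness, as far as they stay in $Y$. For each class $B$ of its strip that meets $Y$, insert an item $(a,B)$ into the heap with key
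$$x(a)+\epsilon+\max_i\Big(r_i(w_i)-r_i(a)+\min_{b\in B\cap Y}\big(l(w_i,b)-p(b)\big)\Big).$$
The inner minima are computed in advance. By (4), this key is at most $x(a)+l(a,b)+\epsilon-p(b)$ for every regular arc from $a$ to $B\cap Y$. When the item is extracted, discard it if some settled witness satisfies (6). Otherwise relax all arcs from $a$ to $B\cap Y$.

At any time, an arc leaving a settled node has been relaxed, or is no better than a relaxed witness arc with the same head, or is represented by an item in the heap. Consider the first unsettled node on a shortest path to an unsettled node $v$. It shows that the heap contains a key no larger than the final key of $v$. Hence nodes are settled with their correct labels.

Finally, suppose that (6) holds for the final labels. Then the key of $(a,B)$ is at least
$$x(w_i)+\epsilon+\min_{b\in B\cap Y}\big(l(w_i,b)-p(b)\big)>x(w_i)-p(w_i).$$
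So $w_i$ is settled before the item is extracted, and the item is discarded. Thus items cause only candidates with respect to the final labels to be relaxed. These labels do not depend on the preprocessing, so Lemma 8.3 applies. □

## 9. Algorithms for dense networks

Combining the two parts gives the main result.

**THEOREM 9.1.** *Fix $\beta>0$. In the model of §2, there is a Las Vegas algorithm that, given a directed network with $n$ nodes and real arc lengths, computes single-source shortest paths or finds a negative cycle in $O(n^2\log^\beta n)$ expected time.*

*Proof.* Preprocess the graph and its reverse as in §8. Run the method of §3 with $\lambda=\lceil n/\nu^{10}\rceil$, so that $\Lambda=O(\log\log n)$. Use Lemma 7.3 as the leaf solver, and add the leaf arcs that it records to $U$.

The labels and lists returned by an operation are determined by its arguments and initial labels, and the recorded arcs are not consulted before the end. The sequence of operations is therefore independent of the preprocessing, and Lemma 8.4 applies to it.

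By Lemma 7.2 with $t=\lambda$, each node takes part in an expected $O(\Lambda^2\log^{1+20\alpha}n)$ operations. An operation costs $O(\mu n)$ per node in expectation. This bound also covers three other costs:

- DIJKSTRA on a leaf costs $O(\lambda+\log n)$ per node.
- The output of LIST costs an expected $O(\lambda\nu^4)$ per node of the trial, by Lemma 6.2.
- Solving the at most four leaf children of a cell costs an expected $O(\sqrt{\lambda n}\log^4n)=O(n/\log n)$ per node of the cell.

The total expected time is
$$O\big(n^2+n\cdot\mu n\cdot\Lambda^2\log^{1+20\alpha}n\big)=O\big(n^2(\log\log n)^4\log^{20\alpha}n\big)=O(n^2\log^\beta n).$$

If the method does not abort, it returns feasible prices, and Dijkstra's algorithm finishes in $O(n^2)$ time. If it aborts, $U$ contains a negative cycle, by Lemmas 6.1 and 7.3 and the end of §4. The expected size of $U$ is $\tilde O(n^{1+2\alpha})=\tilde O(n^{1.02})$. So Lemma 2.1 finds a negative cycle of the input in $O(n^{1.92})$ expected time. □

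Without §8, the method gives a bound that depends on $m$.

**THEOREM 9.2.** *Fix $\beta>0$. If $m\ge n^{1.95}$, the same problem can be solved in the same model in $O(m(n^2/m)^\beta\log^{1+\beta}n)$ expected time.*

*Proof.* Let $L=(n^2/m)^2\nu^{10}$ and $\lambda=\lceil n/L\rceil$, so that $\Lambda=O(\log L)$. Use the direct implementation of §7. An operation costs each of its nodes $O(\log n)$ plus its in-degree. Listed arcs and the leaf solver add an expected $O(\sqrt{\lambda n}\log^4n)=O(m/n)$ per node, and DIJKSTRA on a leaf costs no more.

By Lemma 7.2, the total is $O(m\Lambda^2L^{2\alpha}\log n)=O(mL^{3\alpha}\log n)$. This is within the stated bound because $30\alpha\le\beta$. As before, extracting a negative cycle takes $O(n^{1.92})$ expected time. □

*Remark.* For integral lengths, both theorems hold on a word RAM with words of $\Omega(\log(nC))$ bits. After each sweep of the root, round the labels down to integers, and abort if one is below $-nC$. Rounding preserves both parts of Lemma 4.1, since walk lengths and initial labels are integers. A label below $-nC$ implies a negative cycle in $U$.

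Now $f$, $g$, and $D_0$ are integers of magnitude $O(nC)$. All other quantities are multiples of $1/(2Th_{\max})$, where $h_{\max}<2n$ is the last value of $h$. A hierarchy has depth $O(\log n)$, so one call of SWEEP or PRICES makes polynomially many steps, each lowering the least label by at most $n^{O(1)}C$. The same reasoning applies inside the leaf solver. Hence all numbers have $O(\log(nC))$ bits.

## 10. Concluding remarks

On dense networks, arbitrary real lengths cost at most a factor $\log^\beta n$ more than nonnegative ones, and the factor $\log N$ of the scaling method is not needed. The constants grow very quickly as $\beta$ decreases, so the result is of theoretical interest only.

We do not obtain an $O(n^2)$ bound. The factor $\log^{20\alpha}n$ arises because children overlap and SWEEP visits the outer child twice. The powers of $\log\log n$ arise from the search in step 5 and from the limited depth of the trees in §8. We also do not know how to choose the hub in step 1 deterministically within the same time.
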